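# Dimension limits for penalized robust estimators in logistic regression with heavy-tailed inactive covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $p$ of covariates is fixed, penalized $M$-estimators with a bounded loss are consistent in logistic regression without moment conditions. Under second moments, their SCAD and MCP versions have the oracle property. We determine how far these properties extend when $p$ grows polynomially. Our model has a fixed number of Gaussian active covariates, and independent symmetric inactive covariates with tail index $\alpha>4$.

Large values of the inactive covariates undo the Fisher-consistency correction of the loss and bias the active coefficients. We compute this bias. It is non-zero at almost every parameter, for every bounded loss with a positive, non-increasing, Lipschitz derivative.

Let the penalty parameter be deterministic and tend to zero no faster than $n^{-1/2}$. Then the unweighted SCAD and MCP estimators can attain consistent selection, the root-$n$ rate and consistency if and only if $p=o(n^{\alpha-1})$, $p=o(n^{\alpha-1/2})$ and $p=o(n^{\alpha})$, respectively. For the LASSO and Sign penalties, with at least two active covariates, we find the best attainable rate when $p$ is a power of $n$ strictly between $n^{\alpha/2}$ and $n^\alpha$. Weights that retain a positive fraction of the sample can extend the oracle property to $p=o(n^\alpha)$, and no further.

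## 1 Introduction

In a sparse logistic regression model, most of the recorded covariates carry no information on the response. One hopes that a penalized estimator will behave as if they had not been recorded, and that a robust one will do so even if they occasionally take large values. This paper studies how many such covariates can be tolerated.

Pregibon (1982) made logistic fits resistant by tapering the deviance. Tapering alone produces a biased estimator, so Bianco and Yohai (1996) added a correction that restores Fisher-consistency. Their family includes the proposals of Croux and Haesbroeck (2003) and Basu *et al.* (2017). Bianco, Boente and Chebi (2019) combined these losses with the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and their own Sign penalty. For fixed $p$, their Theorem 4.1 gives consistency with no moment assumption. Under second moments, their Theorem 4.2, Corollary 5.2 and Theorem 5.7 give the root-$n$ rate and the oracle property for SCAD and MCP. Sufficient conditions for growing $p$ appear in Bianco, Boente and Chebi (2022).

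Other procedures handle heavy-tailed covariates by shrinking them (Zhu and Zhou, 2021) or by estimating gradients robustly (Zhou *et al.*, 2026). The closest negative result known to us is Theorem C′ of Lecué and Mendelson (2017). They construct a design with $Q$ finite moments for which noiseless basis pursuit fails once $p/\log p$ exceeds a multiple of $n^Q$. Their argument rests on columns dominated by a single entry, an idea that we also use.

Such a column resembles the indicator of one observation. Penalized indicators have been added to models on purpose, as shift parameters, by She and Owen (2011), Lee, MacEachern and Jung (2012) and Tibshirani and Manning (2013). Lee *et al.* noted their kinship with Pregibon's tapering. In a related vein, Shamir (2023) showed that many noise features can change the loss that a maximum margin classifier effectively minimizes.

We show that heavy-tailed inactive covariates supply shift parameters whether or not the user wants them. The estimator then behaves in part like an uncorrected tapered estimator. Its active coefficients are biased, although the inactive covariates are symmetric and independent of everything else. We obtain a stochastic expansion of the global minimizer that displays this bias, and we prove that no admissible loss removes it. This leads to necessary and sufficient conditions on $p$, without logarithmic gaps, for one fixed covariate law such as Student's. We have not found the expansion, these conditions or the resulting rates in earlier work.

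Section 2 describes the estimators. Section 3 treats consistency, and Section 4 treats variable selection, the limiting distribution and the rates. Weights are considered in Section 5, and Section 6 closes with some remarks. All proofs are in the Appendix.

## 2 Preliminaries: Penalized estimators and shifted losses

Let $(y_i,x_i)$, $1\le i\le n$, be i.i.d., with $y_i\in\{0,1\}$ and $P(y_i=1\mid x_i)=F(x_i^T\beta_0)$, where $F(t)=e^t/(1+e^t)$. Write $x=(u,z)$ and $\beta=(\theta,\gamma)$, with $u,\theta\in\mathbb R^k$, $z,\gamma\in\mathbb R^d$ and $p=k+d$. The true parameter is $\beta_0=(\theta_0,0)$. Both $k$ and $\theta_0$ are fixed, no coordinate of $\theta_0$ is zero, and $r=\|\theta_0\|_2$.

Given a function $\rho$ with derivative $\psi$, let $G(t)=\int_0^t\psi(-\log s)\,ds$ and
$$\phi(y,t)=y\,\rho(-\log F(t))+(1-y)\,\rho(-\log F(-t))+G(F(t))+G(F(-t)).$$
The estimators of Bianco, Boente and Chebi (2019) minimize
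$$M_n(\beta)=L_n(\beta)+I_{\lambda_n}(\beta),\qquad L_n(\beta)=\frac1n\sum_{i=1}^n w_i\,\phi(y_i,x_i^T\beta).\tag{2.1}$$
Until Section 5, $w_i=1$. We denote by $\hat\beta=(\hat\theta,\hat\gamma)$ any global minimizer over $\mathbb R^p$, and set $\hat\beta=0$ if there is none.

Four penalties are considered. The LASSO is $\lambda\|\beta\|_1$. The Sign penalty is $\lambda\|\beta\|_1/\|\beta\|_2$, with value $0$ at the origin. SCAD and MCP have the form $\sum_jJ_\lambda(|\beta_j|)$ with $J_\lambda(0)=0$, where
$$J_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}\quad\text{and}\quad J_\lambda'(t)=(\lambda-t/a)_+ ,$$
for a fixed $a>2$ and $a>0$, respectively.

Let $\nu(t)=\psi(-\log F(t))F(-t)+\psi(-\log F(-t))F(t)$. Differentiation shows that
$$\phi(y,t)=G(1)+f((1-2y)t),\qquad f(t)=\int_{-\infty}^tF(s)\nu(s)\,ds .$$
If an entry $z_{ij}$ dominates its column, the coefficient $\gamma_j$ can shift the $i$-th linear predictor while barely affecting the others. Under the LASSO, a unit shift costs $\tau=n\lambda_n/|z_{ij}|$ on the scale of one summand of $L_n$. This motivates the shifted loss
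$$f_\tau(t)=\min_{s\in\mathbb R}\{f(t+s)+\tau|s|\},\qquad\tau>0 .\tag{2.2}$$
It is the largest $\tau$-Lipschitz function below $f$, and it equals $f$ when $\tau\ge\|f'\|_\infty$.

## 3 Consistency

### 3.1 Assumptions

The following four conditions are in force throughout.

**R1** The function $\rho$ is bounded and $\rho(0)=0$. Its derivative $\psi$ is positive, non-increasing and Lipschitz on $[0,\infty)$.

**H1** The vector $u$ is $N_k(0,I)$ and independent of $z$.

**H2** The coordinates of $z$ are i.i.d. from a fixed symmetric law with bounded density. As $t\to\infty$, $P(|z_1|>t)\sim c_0t^{-\alpha}$, where $c_0>0$ and $\alpha>4$.

**H3** The number $d=d_n\ge1$ is bounded by a power of $n$.

We also use two conditions on the penalty parameter.

**P1** The sequence $\lambda_n$ is deterministic, $\lambda_n\to0$ and $\liminf\sqrt n\,\lambda_n>0$.

**P2** For some $\kappa>0$ and all large $n$, $T_n=\max(n\lambda_n,d^{1/\alpha})\ge n^{1/2+\kappa}$.

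**Remark 3.1.** Condition R1 holds for the least squares, minimum divergence and Croux–Haesbroeck losses. Condition H2 holds for the Student law with $\alpha$ degrees of freedom. Condition P2 is automatic when $p\ge n^{\varsigma}$ for some $\varsigma>\alpha/2$, and so at each of the three thresholds in the abstract.

### 3.2 A necessary and sufficient condition

The behaviour of the estimator is governed by
$$\epsilon_n=d\,P(|z_1|>n\lambda_n)\sim\frac{c_0\,d}{(n\lambda_n)^\alpha},$$
the expected number of inactive covariates of one observation that exceed $n\lambda_n$ in absolute value. Below, "almost every" refers to Lebesgue measure on $\mathbb R^k$.

**Theorem 3.1.** *Assume P1 and P2, and consider any of the four penalties.*

*(a) If $\epsilon_n\to0$, a minimizer exists with probability tending to one, and $\|\hat\beta-\beta_0\|_2\to0$ in probability.*

*(b) If $\epsilon_n\not\to0$, then for almost every $\theta_0$, $\|\hat\beta-\beta_0\|_2$ does not tend to zero in probability.*

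**Remark 3.2.** The model itself is easy. The expectation $E\{(2y-1)\operatorname{sign}(x_j)\}$ is zero exactly for the inactive covariates. By Hoeffding's inequality, its empirical version recovers the active set whenever $\log p=o(n)$. The limits found here therefore belong to the estimators (2.1).

## 4 Asymptotic distribution results

### 4.1 Variable selection property

Let $\mathcal A=\{1,\dots,k\}$ and $\mathcal A_n=\{j:\hat\beta_j\ne0\}$.

**Theorem 4.1.** *Assume P1 and P2. For each of the four penalties and every $\theta_0$, $P(\mathcal A_n=\mathcal A)\to1$ if and only if $n\epsilon_n\to0$.*

### 4.2 Asymptotic distribution and bias

With $F$ and $\nu$ evaluated at $u^T\theta_0$, let
$$A=E\{F(1-F)\,\nu\,uu^T\},\qquad B=E\{F(1-F)\,\nu^2\,uu^T\}.$$
The score $S_n=n^{-1/2}\sum_i\{y_i-F(u_i^T\theta_0)\}\nu(u_i^T\theta_0)u_i$ converges in law to $N_k(0,B)$. Put $t_0=(1-2y)u^T\theta_0$ and
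$$\Gamma(t)=\int_0^\infty\{f(t)-f_\tau(t)\}\,\alpha\tau^{\alpha-1}\,d\tau .$$
Define a vector $q$ and a number $b(r)$ as follows.

| Penalty | $q$ | $b(r)$ |
|---|---|---|
| SCAD, MCP | $0$ | $E\{t_0\Gamma'(t_0)\}$ |
| LASSO | $\operatorname{sign}(\theta_0)$ | $E\{t_0\Gamma'(t_0)\}$ |
| Sign | $\operatorname{sign}(\theta_0)/r-\lVert\theta_0\rVert_1\theta_0/r^3$ | $r^\alpha E\{t_0\Gamma'(t_0)+\alpha\Gamma(t_0)\}$ |

**Theorem 4.2.** *Assume P1, P2 and $\epsilon_n\to0$, and consider any of the four penalties.*

*(a) The active coefficients satisfy*
$$\hat\theta-\theta_0=A^{-1}\Big\{\frac{S_n}{\sqrt n}-\lambda_nq+\epsilon_n\frac{b(r)}{r^2}\,\theta_0\Big\}+o_P\Big(\frac1{\sqrt n}+\lambda_n\|q\|_2+\epsilon_n\Big).\tag{4.1}$$

*(b) For every $\rho$ satisfying R1, the zeros of $b$ in $(0,\infty)$ are isolated.*

*(c) We have $\|\hat\gamma\|_2^2=O_P\{\epsilon_n/(n\lambda_n^2)+\epsilon_n^2\}$. If $n\epsilon_n\to\infty$, there is $c>0$ such that, with probability tending to one, $\|\hat\gamma\|_2^2\ge c\,\epsilon_n/(n\lambda_n^2)$ and at least $c\,n\epsilon_n$ inactive covariates are selected.*

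**Remark 4.1.** The term $\lambda_nq$ is the usual bias of the penalty, which SCAD and MCP are designed to remove. The term in $\epsilon_n$ remains for them. If $\sqrt n\,\epsilon_n\to\mu<\infty$, these two penalties give
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N_k\big(\mu\,b(r)\,r^{-2}A^{-1}\theta_0,\;A^{-1}BA^{-1}\big).$$
When $n^{-1}\ll\epsilon_n\ll n^{-1/2}$, the active coefficients thus keep the oracle distribution while the number of false positives diverges.

### 4.3 Dimension thresholds and order of convergence

**Corollary 4.3.** *Consider the following properties and conditions.*

| Property | Penalties | Condition |
|---|---|---|
| $P(\mathcal A_n=\mathcal A)\to1$ | all four | $p=o(n^{\alpha-1})$ |
| $\lVert\hat\beta-\beta_0\rVert_2=O_P(n^{-1/2})$ | SCAD, MCP | $p=o(n^{\alpha-1/2})$ |
| $\lVert\hat\beta-\beta_0\rVert_2=o_P(1)$ | all four | $p=o(n^{\alpha})$ |

*If a condition holds, some sequence satisfying P1 gives the corresponding property at every $\theta_0$. If it fails, then for every sequence satisfying P1 the property fails at almost every $\theta_0$.*

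For the LASSO and Sign penalties, $\lambda_n$ must balance the bias of the penalty against the effect of the large entries.

**Corollary 4.4.** *Consider the LASSO or the Sign penalty. Let $k\ge2$ and $p\asymp n^\varsigma$, with $\alpha/2-1<\varsigma<\alpha$, and put*
$$\zeta_n=\max\Big\{\Big(\frac p{n^{\alpha+1}}\Big)^{1/(\alpha+4)},\ \Big(\frac p{n^\alpha}\Big)^{1/(\alpha+1)}\Big\}.$$
*The choice $\lambda_n=\zeta_n$ gives $\|\hat\beta-\beta_0\|_2=O_P(\zeta_n)$ at every $\theta_0$. For every sequence satisfying P1 and P2, and almost every $\theta_0$, the error is not $o_P(\zeta_n)$.*

**Remark 4.2.** The two terms cross at $p=n^{(2\alpha-1)/3}$, where $\zeta_n=n^{-1/3}$. Below this dimension, the rate is limited by the size of the false positives. Above it, the rate is limited by the bias that they induce in the active coefficients.

## 5 Weighted estimators

Weights are the usual protection against large covariate values. They can raise the limit for the oracle property by exactly one power of $n$.

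**Theorem 5.1.**

*(a) Let $p=o(n^\alpha)$. Choose $\lambda_n$ satisfying P1, P2 and $\epsilon_n\to0$. Choose $c_n\ge\sqrt n$ with $c_n=o(n\lambda_n)$ and $p\,c_n^{-\alpha}\to0$. With $w_i=\mathbf 1\{\|x_i\|_\infty\le c_n\}$, the SCAD and MCP estimators satisfy*
$$P(\mathcal A_n=\mathcal A)\to1,\qquad\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N_k(0,A^{-1}BA^{-1}).$$

*(b) Let $p/n^\alpha$ be bounded away from zero along a subsequence. Let $w_i\in[0,1]$ and $\lambda_n=o_P(1)$ depend on the sample in any way, subject to $P(n^{-1}\sum_iw_i\ge w_0)\to1$ for some $w_0>0$. Along that subsequence, for each of the four penalties and every $\theta_0$,*
$$P(\hat\gamma=0,\ \|\hat\theta-\theta_0\|_2\le r/2)\to0 .$$

The choices in (a) are always possible: let $\lambda_n$, and then $c_n/(n\lambda_n)$, tend to zero slowly enough.

**Remark 5.1.** A Mahalanobis distance can miss the entries that cause the bias. Let $\Sigma$ be the covariance matrix of $x$, let $p\ge n$, and fix $\eta>0$. Rosenthal's inequality with exponent $Q\in(2,\alpha/2)$ gives
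$$nP\{x^T\Sigma^{-1}x>(1+\eta)p\}\le Cnp^{-Q/2}\to0 .$$
The results of Sections 3 and 4 therefore hold unchanged for any weight function that equals one below this cutoff.

## 6 Concluding remarks

A bounded loss limits what one observation can contribute to the objective function. It does not stop the fit from using an irrelevant covariate to accommodate that observation. In the model studied here, the fraction of observations treated in this way determines when selection, the root-$n$ rate and consistency are lost.

The negative results are counterexamples for any class of designs that contains H1–H2. The matching positive results are proved only under these assumptions. Apart from Theorem 5.1(b), the penalty parameter is deterministic, so the rates under cross-validation remain open. So does the range $\alpha\le4$, where large entries can share a column.

## A Appendix: Proofs

We omit the index $n$ from $\lambda_n$, $\epsilon_n$ and $T_n$, and write $I=I_{\lambda_n}$. The symbol $\mathbb P_n$ denotes the average over $i$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n$. All arguments also apply along subsequences.

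### A.1 Notation and auxiliary results

Put $v_i=(1-2y_i)u_i$ and replace $z_i$ by $(1-2y_i)z_i$. By symmetry, the matrix $Z=(z_{ij})$ keeps its law and is independent of the $v_i$. Up to an additive constant,
$$L_n(\theta,\gamma)=\mathbb P_nf(v_i^T\theta+z_i^T\gamma).$$
The vector $v$ has density $2F(-v^T\theta_0)$ with respect to $N_k(0,I)$ and is independent of $y$. Write $t_{0i}=v_i^T\theta_0$ and $\omega_i=1+\|v_i\|_2$.

**The loss.** The function $f$ is positive and bounded, and $f'$ is positive, bounded and Lipschitz. For $s\le t\le0$, R1 gives $\nu(s)\le\psi(-\log F(t))+\psi(0)F(t)\le C\nu(t)$. Therefore
$$f(t)\le Cf'(t)\le Ce^t,\qquad t\le0.\tag{A.1}$$

Let $s^*(t,\tau)$ be the largest minimizer in (2.2). All minimizers are non-positive, and $s^*=0$ when $\tau\ge\|f'\|_\infty$. Comparing with the shift for which $t+s=-\log_+(1/\tau)$ gives
$$\tau|s^*|\le f_\tau(t)\le\min\big[f(\infty),\ \tau\{C+|t|+\log_+(1/\tau)\}\big].\tag{A.2}$$
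For every minimizer $s$, $|s|$ is a supergradient of the concave function $\tau\mapsto f_\tau(t)$. Thus, for each $t$, the minimizer is unique for all but countably many $\tau$. At points of uniqueness, $s^*$ is continuous, $\partial_tf_\tau(t)=f'(t+s^*)$ and $\partial_\tau f_\tau(t)=|s^*|$.

**The penalties.** Let $\iota=1$ for the Sign penalty and $\iota=0$ otherwise, and put $\ell=\lambda/r^\iota$. For SCAD and MCP,
$$\max\{c\lambda\min(t,\lambda),\ \lambda t-Ct^2\}\le J_\lambda(t)\le\lambda t.\tag{A.3}$$
A vector $\delta$ with $\Pi=\sum_jJ_\lambda(|\delta_j|)$ has at most $C\Pi/\lambda^2$ coordinates larger than $\lambda$ in absolute value. Hence
$$\lambda\|\delta\|_1\le C\big(\Pi+\sqrt\Pi\,\|\delta\|_2\big).\tag{A.4}$$

**Large entries.** Call $z_{ij}$ a *spike* if $|z_{ij}|>\sqrt n$. Write $z_{ij}=\check z_{ij}+\bar z_{ij}$, where $\check z_{ij}=z_{ij}\mathbf 1\{|z_{ij}|>\sqrt n\}$, and let $\check Z=(\check z_{ij})$. For a large enough constant $K$, the following hold w.h.p., and we work on this event.

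1. $\max_i\|v_i\|_2\le2\sqrt{\log n}$.
2. Each column has at most $K$ spikes.
3. A column with an entry larger than $T/\log^2n$ in absolute value has no other spike.

The first is a Gaussian tail bound. The second fails with probability at most $d(Cn^{1-\alpha/2})^{K+1}$. Since $dT^{-\alpha}\le1$, the third fails with probability at most $Cn^{2-\alpha/2}\log^{2\alpha}n$.

Put $\tau_i=n\ell/\|\check z_i\|_\infty\in(0,\infty]$ and $\bar\tau=n\lambda/T\le1$. Let $j(i)$ be the column in which $|z_{ij}|$ is largest. With $\infty\cdot0=0$, for large $n$ and all $\gamma$,
$$\mathbb P_n\tau_i|\check z_i^T\gamma|\le K\ell\|\gamma\|_1,\qquad\mathbb P_n\min(\tau_i,\bar\tau\log n)|\check z_i^T\gamma|\le\ell\|\gamma\|_1.\tag{A.5}$$
Indeed, $\tau_i|\check z_{ij}|\le n\ell$ always. In a column with several spikes, $\bar\tau\log n\sum_i|\check z_{ij}|\le Kn\lambda/\log n\le n\ell$. A union bound also gives
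$$P(\tau_i\le t)\le C\epsilon\,t^\alpha,\qquad t>0.\tag{A.6}$$

Let $\xi\in\mathbb R^d$ have i.i.d. coordinates distributed as $z_{11}$ given $|z_{11}|\le\sqrt n$. The symbol $E^*$ denotes expectation over independent $v$ and $\xi$, with the sample held fixed.

**Lemma A.1.** *Let $\Delta=n^{-1/2}\log^4n$ and fix $R>0$.*

*(a) Let $h$ satisfy $h(t,0)=0$, $|h(t,s)-h(t,s')|\le C|s-s'|$ and $|h(t,s)-h(t',s)|\le C(1+|s|)|t-t'|$. Let $m_i=m_i(v_i,\check Z)$ satisfy $|m_i|\le\log n+\|v_i\|_2$. W.h.p., for all $\|\theta\|_2\le R$ and $\|\gamma\|_1\le n$,*
$$\big|\mathbb P_nm_ih(v_i^T\theta,\bar z_i^T\gamma)-\mathbb P_nE^*m_i(v,\check Z)h(v^T\theta,\xi^T\gamma)\big|\le\Delta(\|\gamma\|_1+n^{-3\alpha}).$$

*(b) If a set $\mathcal J$ of columns is determined by $\check Z$, then*
$$E\Big[\sup_{\|a\|_2\le1}\sum_{j\in\mathcal J}\Big|\sum_ia_i\bar z_{ij}\Big|\ \Big|\ \check Z\Big]\le C\big(|\mathcal J|+\sqrt{n|\mathcal J|}\big).$$

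*Proof.* We use symmetrization and the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). For independent random signs $\varepsilon_i$, $1$-Lipschitz maps $h_i$ vanishing at zero and any bounded set of vectors $t$, this inequality bounds the $L^Q$ norm, $Q\ge1$, of $\sup_t|\sum_i\varepsilon_ih_i(t_i)|$ by twice that of $\sup_t|\sum_i\varepsilon_it_i|$.

(a) Fill the spike positions of $(\bar z_{ij})$ with independent draws from the law of a coordinate of $\xi$. The resulting rows $\xi_i$ are i.i.d. copies of $\xi$, independent of $\check Z$ and of the $v_i$. Moreover,
$$\mathbb P_n|(\bar z_i-\xi_i)^T\gamma|\le K\|\gamma\|_1/\sqrt n,$$
so we may replace $\bar z_i$ by $\xi_i$. We may also set $m_i=0$ when $\|v_i\|_2>\log n$, which changes the expectations by $o(1/n)\|\gamma\|_1$.

Condition on $\check Z$, and fix $\theta$ and $\varrho>0$. For $Q\ge2$, the supremum of the centred average over $\|\gamma\|_1\le\varrho$ has $L^Q$ norm at most
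$$C\varrho\log n\,\big\|\max_j|\mathbb P_n\xi_{ij}|\big\|_{L^Q}\le C\varrho\log n\;d^{1/Q}\,Q/\sqrt n .$$
The last step is Bernstein's inequality for variables with bounded variance and absolute value at most $\sqrt n$. Take $Q=\log^2n$. By Markov's inequality, the supremum is at most $C\varrho\,n^{-1/2}\log^3n$, except with probability $e^{-\log^2n}$.

Now take a union bound over dyadic $\varrho\in[n^{-3\alpha},2n]$ and over a net of mesh $n^{-3\alpha-3}$ for $\theta$. Since $|\xi_i^T\gamma|\le n^{3/2}$, the discretization error is $o(\Delta n^{-3\alpha})$.

(b) Given $\check Z$, the entries $\bar z_{ij}$ are independent and centred, with bounded variance. For fixed $a$, the mean of the sum is at most $C|\mathcal J|$. Symmetrization over columns and contraction bound the expected supremum of the centred sum by $4E\|(\sum_{j\in\mathcal J}\varepsilon_j\bar z_{ij})_{i\le n}\|_2\le C\sqrt{n|\mathcal J|}$. ∎

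Part (b) bounds the $\ell_\infty\to\ell_2$ norm of a submatrix. See Rebrova and Vershynin (2018) for the use of this norm with heavy tails. Part (a), with $h(t,s)=f'(t)s$, gives w.h.p.
$$\sup_{\|\theta\|_2\le R}\max_j|\mathbb P_nf'(v_i^T\theta)\bar z_{ij}|\le2\Delta.\tag{A.7}$$

Let $L(\theta,s)=\tfrac12E\{f(v^T\theta+s)+f(v^T\theta-s)\}$, so that $E^*f(v^T\theta+\xi^T\gamma)=E^*L(\theta,\xi^T\gamma)$. Let $\pi^*=EF(-|u^T\theta_0|)$ be the Bayes error.

**Lemma A.2.**

*(a) For $\beta\ne0$, the density of $u^T\theta+\xi^T\gamma$ is at most $C/\|\beta\|_2$.*

*(b) We have $L(\theta_0,0)<f(\infty)\pi^*$. For $R,\eta>0$, the infimum of $L$ over $\{\|\theta\|_2\le R,\ \|\theta-\theta_0\|_2+|s|\ge\eta\}$ exceeds $L(\theta_0,0)$.*

*(c) The function $L(\cdot,0)$ is smooth near $\theta_0$, with zero gradient and Hessian $A$ at $\theta_0$. For $\theta$ near $\theta_0$ and $\|\gamma\|_2\le1$,*
$$c\|\gamma\|_2^2\le E^*L(\theta,\xi^T\gamma)-L(\theta,0)\le C\|\gamma\|_2^2,$$
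$$\|E^*\nabla_\theta L(\theta,\xi^T\gamma)-\nabla_\theta L(\theta,0)\|_2\le C\|\gamma\|_2^2 .$$

*Proof.* If independent variables have densities bounded by $D$, a linear combination with coefficients of unit Euclidean norm has density bounded by $\sqrt2D$ (Rudelson and Vershynin, 2015, Theorem 1.2). This gives (a).

We have $L(\theta,s)=Ef\{(1-2y)(u^T\theta+s)\}$. Given $u$, the expected loss of a prediction $t$ has derivative $\{F(t)-F(u^T\theta_0)\}\nu(t)$. Its unique minimum is at $u^T\theta_0$, and lies strictly below the limits $f(\infty)F(\pm u^T\theta_0)$. Part (b) follows, using compactness of $\{\|\theta\|_2\le R\}\times[-\infty,\infty]$. The same derivative gives the gradient, the Hessian and $\partial_s^2L(\theta_0,0)>0$.

Let $\varphi$ be the standard normal density and $\theta_0^\perp$ the component of $\theta_0$ orthogonal to $\theta\ne0$. The density of $v^T\theta$ is
$$t\mapsto\frac2{\|\theta\|_2}\,\varphi\Big(\frac t{\|\theta\|_2}\Big)\,EF\Big(-t\,\frac{\theta^T\theta_0}{\|\theta\|_2^2}-u^T\theta_0^\perp\Big).$$
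Its derivatives in $(\theta,t)$ are integrable in $t$, uniformly for $\theta$ near $\theta_0$. Hence $L$ is smooth there, with derivatives bounded uniformly in $s$. Since $L$ is even in $s$, the two upper bounds follow.

A Taylor expansion for small $s$, and (b) for other $s$, give $L(\theta,s)-L(\theta,0)\ge c\min(s^2,1)$. Part (a) then gives the lower bound. ∎

### A.2 Loss of Fisher-consistency

For $\mu\ge0$, define
$$\Gamma_\mu(t)=\int_0^\infty\{f(t)-f_\tau(t)\}\,\alpha\tau^{\alpha-1}e^{-\mu\tau^\alpha}d\tau,$$
$$b_\mu(r)=\frac{d}{d\sigma}\Big|_{\sigma=1}(\sigma r)^{\iota\alpha}\,E\,\Gamma_{\mu(\sigma r)^{\iota\alpha}}(\sigma t_0).$$
Then $b_0=b$, so the next lemma contains Theorem 4.2(b).

**Lemma A.3.** *For every $\mu\ge0$, the zeros of $b_\mu$ in $(0,\infty)$ are isolated.*

*Proof.* The variable $t_0$ has density $2F(-t)\varphi(t/r)/r$, and the integral in $\tau$ is effectively over a bounded interval. The integrands extend holomorphically in $r$ to a neighbourhood of the positive axis, with local domination. Thus $b_\mu$ is analytic, and it suffices to show that it is not identically zero.

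The function $g=\Gamma_\mu$ is Lipschitz, and it is strictly positive because $f'>0$. By (A.2),
$$0\le f(t)-f_\tau(t)\le f(t)-f(t-f(\infty)/\tau).$$
Dominated convergence gives $g(\pm\infty)=0$.

For the Sign penalty, $r^{-\alpha}b_\mu(r)\to\alpha\Gamma(0)>0$ as $r\to0$. For the other penalties,
$$b_\mu(r)=\frac2r\int_0^\infty t\,\{g'(t)F(-t)-g'(-t)F(t)\}\,\varphi(t/r)\,dt .$$
Suppose that this vanishes for all $r$. Uniqueness of Laplace transforms, in the variable $t^2$, gives $g'(-t)=e^{-t}g'(t)$ for almost every $t>0$, and hence for almost every real $t$. At a point $t_*$ where $g$ is maximal,
$$g(-t_*)=\int_{t_*}^\infty g'(-t)\,dt=\int_{t_*}^\infty e^{-t}g'(t)\,dt=\int_{t_*}^\infty e^{-t}\{g(t)-g(t_*)\}\,dt\le0 .$$
This contradicts $g>0$. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** Since $\epsilon\to0$, eventually $T=n\lambda$. Thus $\lambda\ge n^{-1/2+\kappa}$ and $\Delta=o(\lambda)$. By (A.5), for every $M>0$,
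$$\mathbb P_n\min(|\check z_i^T\gamma|,1)\le\mathbb P_n\mathbf 1\{\tau_i\le M\}+K\ell\|\gamma\|_1/M.$$
Combine this with (A.6), Lemma A.1 and the uniform law of large numbers in dimension $k$. For every bounded Lipschitz $h$ and fixed $R,C$, we obtain
$$\sup_{\|\theta\|_2\le R,\ \lambda\|\gamma\|_1\le C}\big|\mathbb P_nh(v_i^T\theta+z_i^T\gamma)-E^*h(v^T\theta+\xi^T\gamma)\big|=o_P(1).\tag{A.8}$$

If $M_n(\beta)\le M_n(\beta_0)$, then $I(\beta)\le C$. For all four penalties this gives $\lambda\|\beta\|_1\le C(1+\|\beta\|_2)$, using (A.4) for SCAD and MCP.

Suppose also that $\|\beta\|_2\ge R\ge1$. Apply (A.8) to $\beta/\|\beta\|_2$, with $h$ lying between the indicators of $(2/\sqrt R,\infty)$ and $(1/\sqrt R,\infty)$. The probability that $v^T\theta+\xi^T\gamma>0$ is the error of a randomized classifier, so it is at least $\pi^*$. By Lemma A.2(a), uniformly over such $\beta$,
$$L_n(\beta)\ge f(\sqrt R)\{\pi^*-C/\sqrt R-o_P(1)\}.$$
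On the other hand, $M_n(\beta_0)\to L(\theta_0,0)<f(\infty)\pi^*$ in probability. For large $R$, the sublevel set therefore lies in the ball of radius $R$ w.h.p. A minimizer exists because $M_n$ is lower semicontinuous.

Now (A.8), with $h=f$, gives $E^*L(\hat\theta,\xi^T\hat\gamma)\le L(\theta_0,0)+o_P(1)$. By Lemma A.2(b), $\hat\theta\to\theta_0$ and $\xi^T\hat\gamma\to0$ in probability. Lemma A.2(a) then gives $\|\hat\gamma\|_2=o_P(1)$.

**Part (b).** Pass to a subsequence, chosen independently of $\theta_0$, along which $\epsilon\to\mu\in(0,\infty]$. Then $T\asymp d^{1/\alpha}$. By H2, $r^{\iota\alpha}\epsilon\,\tau_i^\alpha$ converges in law to a standard exponential variable. Also,
$$P(\tau_i>t\bar\tau)\le e^{-ct^\alpha},\qquad0<t\le\log n.$$
Thus w.h.p. $n^{-C}\le\tau_i\le\bar\tau\log n$ for all $i$, and each $z_{ij(i)}$ is the only spike in its column. We truncate $\tau_i$ at $\bar\tau\log n$, so that $\tau_i/\bar\tau$ has bounded moments.

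Suppose that $\hat\beta$ is consistent. For fixed $\sigma\in[1/2,2]$, put
$$\Lambda_n(\sigma)=\mathbb P_nf_{\tau_i/\sigma^\iota}(\sigma t_{0i}).$$
By (A.2), each summand is at most $C\tau_i\log n$, so $\Lambda_n(\sigma)=O_P(\bar\tau\log n)$.

*Step 1: an upper bound.* Fix $\eta>0$ and let $s_i^*=s^*(\sigma t_{0i},\tau_i/\sigma^\iota)$. Define $\gamma^*_{j(i)}=(s_i^*-\eta\omega_i)/z_{ij(i)}$, with all other coordinates zero. By (A.2) and P2,
$$\|\gamma^*\|_2\le\sqrt n\,\|\gamma^*\|_\infty\le C\sqrt n\,T^{-1}\log^2n\le Cn^{-\kappa}\log^2n .$$
The vector $\gamma^*$ depends only on $\check Z$ and the $v_i$. Bernstein's inequality, conditionally on these, gives $\max_i|\bar z_i^T\gamma^*|=o_P(1)$. Hence w.h.p.
$$\sigma v_i^T\hat\theta+z_i^T\gamma^*\le\sigma t_{0i}+s_i^*\quad\text{for all }i.$$
Furthermore,
$$I(\sigma\hat\theta,\gamma^*)\le I(\sigma\hat\theta,0)+\frac{\lambda\|\gamma^*\|_1}{(\sigma\|\hat\theta\|_2)^\iota},\qquad\ell\|\gamma^*\|_1=\mathbb P_n\tau_i(|s_i^*|+\eta\omega_i).$$
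Since $f$ is increasing and $\eta$ is arbitrary,
$$M_n(\hat\beta)\le I(\sigma\hat\theta,0)+\{1+\iota\,o_P(1)\}\Lambda_n(\sigma)+o_P(\bar\tau).\tag{A.9}$$

*Step 2: a lower bound.* We show that
$$M_n(\hat\beta)\ge I(\hat\theta,0)+\{1-\iota\,o_P(1)\}\Lambda_n(1)-o_P(\bar\tau).\tag{A.10}$$
Let $\Pi=I(\hat\beta)-I(\hat\theta,0)$. For the LASSO, $\Pi=\ell\|\hat\gamma\|_1$. For the Sign penalty, $\Pi=\{1+o_P(1)\}\ell\|\hat\gamma\|_1$, because $\|\hat\gamma\|_2^2\le\|\hat\gamma\|_2\|\hat\gamma\|_1$.

By (A.9) with $\sigma=1$, $\Pi=O_P(\bar\tau\log n)$. Also $\bar\tau/(n\lambda^2)=1/(\lambda T)\le Cn^{-\kappa}$. Using (A.4) for SCAD and MCP, we find in all four cases that
$$\|\hat\gamma\|_1=O_P(n^{(1-\kappa)/2}\log n).$$
Put $e_i=\bar z_i^T\hat\gamma+v_i^T(\hat\theta-\theta_0)$. Consistency and Lemma A.1, with $m_i=\tau_i/\bar\tau$ and $h(t,s)=|s|$, yield $\mathbb P_n\tau_i|e_i|=o_P(\bar\tau)$. For every row,
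$$f(v_i^T\hat\theta+z_i^T\hat\gamma)+\tau_i|\check z_i^T\hat\gamma|\ge f_{\tau_i}(t_{0i})-\tau_i|e_i|.$$
Averaging and applying the second bound in (A.5) proves (A.10) for the LASSO and Sign penalties.

For SCAD and MCP, let $\tilde\gamma$ retain the coordinates with $|\hat\gamma_j|\le\lambda/\log^2n$. By (A.3),
$$\Pi\ge(1-C/\log^2n)\lambda\|\tilde\gamma\|_1,$$
and at most $C\Pi\lambda^{-2}\log^2n=O_P(n^{1-\kappa}\log^3n)$ coordinates are removed. At most $K$ times as many rows have $\check z_i^T\hat\gamma\ne\check z_i^T\tilde\gamma$. These rows contribute $o_P(\bar\tau)$ to $\Lambda_n(1)$. Bound their losses below by zero, and argue as before on the other rows, applying (A.5) to $\tilde\gamma$. Since $\Lambda_n(1)/\log^2n=o_P(\bar\tau)$, (A.10) follows.

*Step 3: comparison.* We have shown that
$$\{1-\iota\,o_P(1)\}\Lambda_n(1)\le\{1+\iota\,o_P(1)\}\Lambda_n(\sigma)+I(\sigma\hat\theta,0)-I(\hat\theta,0)+o_P(\bar\tau).\tag{A.11}$$
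The difference of penalties is $(\sigma-1)\lambda\|\hat\theta\|_1$ for the LASSO, and is zero w.h.p. for the others.

If $\mu<\infty$, then in probability
$$\Lambda_n(\sigma)\to L(\sigma\theta_0,0)-\mu(\sigma r)^{\iota\alpha}E\,\Gamma_{\mu(\sigma r)^{\iota\alpha}}(\sigma t_0).$$
By (A.11), the limit is minimal at $\sigma=1$, so $b_\mu(r)=0$. Lemma A.3 confines $\theta_0$ to a null set.

If $\mu=\infty$, then $\bar\tau\to0$. First let $\iota=0$. When $\tau<\min_{[-M,M]}f'$, the function $f_\tau$ is affine with slope $\tau$ on $[-M,M]$, because the optimal $t+s$ lies below $-M$. Dominated convergence and the law of large numbers give
$$\Lambda_n(\sigma)-\Lambda_n(1)=(\sigma-1)\,\bar\tau\,\bar m\,Et_0+o_P(\bar\tau).$$
Here $\bar m=\lim E\tau_i/\bar\tau>0$ does not depend on $\theta_0$. With $N$ standard normal, $Et_0=-rE\{N\tanh(rN/2)\}<0$.

For SCAD and MCP, $\sigma=2$ contradicts (A.11). For the LASSO, the values $\sigma=1/2$ and $\sigma=2$ together force
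$$\lambda/\bar\tau\to\bar m\,\frac r{\|\theta_0\|_1}\,E\{N\tanh(rN/2)\}.$$
The left side does not depend on $\theta_0$, and the right side is strictly increasing along each ray. Again $\theta_0$ lies in a null set.

Finally let $\iota=1$, and put $W(\tau)=f_\tau(0)$. Then $|f_\tau(t)-W(\tau)|\le\tau|t|$. Since $W(\tau)\ge\min\{f(-M),\tau M\}$ for all $M>0$, we have $\Lambda_n(1)/\bar\tau\to\infty$ in probability. At $s=s^*(0,\tau)$ we have $f'(s)\le\tau$, so $f(s)\le C\tau$ by (A.1). Consequently $W(\tau/2)\le W(\tau)/2+C\tau$, and
$$\Lambda_n(2)\le\Lambda_n(1)/2+O_P(\bar\tau).$$
This contradicts (A.11). ∎

### A.4 Proofs of the results in Section 4

The next two lemmas assume P1, P2 and $\epsilon\to0$. Note that $\epsilon\ge cn^{-\alpha}$, so $n^{-3\alpha}=o(\epsilon^2)$.

**Lemma A.4.** *For a sufficiently small fixed $\eta>0$, let*
$$\mathcal J=\{j:\max_i|z_{ij}|>\eta n\lambda\},\qquad\gamma^\circ_j=\hat\gamma_j\mathbf 1\{j\in\mathcal J,\ |\hat\gamma_j|\le1/(\eta n\lambda)\}.$$
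*Put $\delta=\hat\gamma-\gamma^\circ$ and $V^2=\mathbb P_n(\bar z_i^T\gamma^\circ)^2$. W.h.p.,*
$$\|\delta\|_2^2+\lambda\|\delta\|_1\le C\{V^2+(|\mathcal J|/n)^2+n^{-3\alpha}\}.\tag{A.12}$$
*Moreover,*
$$\|\hat\gamma\|_2^2=O_P\{\epsilon/(n\lambda^2)+\epsilon^2\},\qquad\lambda\|\hat\gamma\|_1=O_P(\epsilon),\qquad\lambda\|\delta\|_1=o_P(\epsilon).\tag{A.13}$$

*Proof.* By construction, $\min(|\check z_{ij}\delta_j|,1)\le\eta n\lambda|\delta_j|$ for all $i,j$. Hence
$$\mathbb P_n\min(|\check z_i^T\delta|,1)\le K\eta\lambda\|\delta\|_1.$$
Put $t_i=v_i^T\hat\theta$, $a_i=z_i^T\gamma^\circ$ and $e_i=\bar z_i^T\delta$. Since $f$ and $f'$ are bounded and Lipschitz,
$$\begin{aligned}L_n(\hat\beta)-L_n(\hat\theta,\gamma^\circ)\ge{}&\mathbb P_n\{f(t_i+e_i)-f(t_i)\}\\&-C\,\mathbb P_n\min(|a_i|,1)\min(|e_i|,1)-C\eta\lambda\|\delta\|_1 .\end{aligned}$$
Let $D=\Delta(\|\delta\|_1+n^{-3\alpha})$. By consistency and Lemmas A.1 and A.2, the first average is at least $c_1\|\delta\|_2^2-D$, for some $c_1>0$.

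Let $m_i$ indicate that row $i$ has a spike in a column of $\mathcal J$. Then $\mathbb P_nm_i\le K|\mathcal J|/n$ and $\min(|a_i|,1)\le|\bar z_i^T\gamma^\circ|+m_i$. The Cauchy–Schwarz inequality and Lemma A.1 bound the second average by
$$V(C\|\delta\|_2^2+D)^{1/2}+C\|\delta\|_2|\mathcal J|/n+D.$$
Therefore, with constants independent of $\eta$,
$$L_n(\hat\beta)-L_n(\hat\theta,\gamma^\circ)\ge\tfrac{c_1}2\|\delta\|_2^2-C\{V^2+(|\mathcal J|/n)^2+D+\eta\lambda\|\delta\|_1\}.$$

The vectors $\delta$ and $\gamma^\circ$ have disjoint supports. W.h.p., for some $c_2>0$ independent of $\eta$,
$$I(\hat\beta)-I(\hat\theta,\gamma^\circ)\ge c_2\lambda\|\delta\|_1-\tfrac{c_1}4\|\delta\|_2^2 .$$
This is clear for the LASSO, and follows from (A.4) for SCAD and MCP. For the Sign penalty, the left side is at least
$$\lambda\|\delta\|_1/\|\hat\beta\|_2-C\lambda(\|\hat\theta\|_1+\|\gamma^\circ\|_1)\|\delta\|_2^2.$$
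Here $\lambda\|\gamma^\circ\|_1\le|\mathcal J|/(\eta n)=O_P(\epsilon)$, because $E|\mathcal J|=O(n\epsilon)$. So the coefficient of $\|\delta\|_2^2$ is $o_P(1)$.

Add the bounds for the loss and the penalty. Since $M_n(\hat\beta)\le M_n(\hat\theta,\gamma^\circ)$ and $\Delta=o(\lambda)$, a small $\eta$ gives (A.12).

By duality and Lemma A.1(b), $\sqrt n\,V\le\|\gamma^\circ\|_\infty O_P(n\sqrt\epsilon)$. Thus $V^2=O_P\{\epsilon/(n\lambda^2)\}$. The same order holds for $\|\gamma^\circ\|_2^2\le|\mathcal J|/(\eta n\lambda)^2$, and (A.13) follows. ∎

**Lemma A.5.** *Let $(\theta,\gamma)$ be random, with $\theta=\theta_0+o_P(1)$, $\lambda\|\gamma\|_1=O_P(\epsilon)$ and $\|\gamma\|_2^2=o_P(\epsilon)$. With $s_i=\check z_i^T\gamma$,*
$$M_n(\theta,\gamma)-M_n(\theta,0)=\mathbb P_n\{f(t_{0i}+s_i)-f(t_{0i})\}+\ell\|\gamma\|_1+o_P(\epsilon),\tag{A.14}$$
$$\nabla_\theta L_n(\theta,\gamma)-\nabla_\theta L_n(\theta,0)=\mathbb P_n\{f'(t_{0i}+s_i)-f'(t_{0i})\}v_i+o_P(\epsilon).\tag{A.15}$$

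*Proof.* For each penalty,
$$I(\theta,\gamma)-I(\theta,0)=\{1+o_P(1)\}\ell\|\gamma\|_1+O_P(\|\gamma\|_2^2).$$
Put $t_i=v_i^T\theta$ and $e_i=\bar z_i^T\gamma$. For $h=f$ or $h=f'$, write
$$h(t_i+e_i+s_i)-h(t_i)=\{h(t_i+e_i)-h(t_i)\}+\{h(t_{0i}+s_i)-h(t_{0i})\}+R_i ,$$
where $|R_i|\le C\min(|s_i|,\,|e_i|+|t_i-t_{0i}|)$. By Lemmas A.1 and A.2(c), the average of the first term, multiplied by $v_i$ when $h=f'$, is $o_P(\epsilon)$.

It remains to show that $\mathbb P_n\omega_i|R_i|=o_P(\epsilon)$. For fixed $M$, (A.5) gives
$$\mathbb P_n\omega_i|s_i|\mathbf 1\{\tau_i>M\omega_i\}\le K\ell\|\gamma\|_1/M.\tag{A.16}$$
For the other rows, put $m_i=\omega_i\mathbf 1\{\tau_i\le M\omega_i\}$. By (A.6), $E\,m_i\omega_i=O(\epsilon)$. Lemma A.1 yields
$$\mathbb P_nm_i(|e_i|+|t_i-t_{0i}|)=O_P(\epsilon)(\|\gamma\|_2+\|\theta-\theta_0\|_2)+o_P(\epsilon)=o_P(\epsilon).$$
Letting $M\to\infty$ completes the proof. ∎

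**Proof of Theorem 4.1.** Let $n\epsilon\to0$. Then $\max_{i,j}|z_{ij}|=o_P(n\lambda)$. W.h.p. $\mathcal J$ is empty, and (A.12) gives $\lambda\|\hat\gamma\|_1\le Cn^{-3\alpha}$. By (A.7),
$$\max_j\Big|\frac{\partial L_n}{\partial\gamma_j}(\hat\beta)\Big|\le2\Delta+\frac Cn\max_{i,j}|z_{ij}|+C\|\hat\gamma\|_1\max_{i,j}z_{ij}^2=o_P(\lambda).$$
At a non-zero coordinate of this size, the derivative of the penalty has absolute value at least $\ell/2$. Hence $\hat\gamma=0$ w.h.p. The active coordinates are non-zero w.h.p. by consistency.

Conversely, pass to a subsequence along which $n\epsilon\ge c$. Then $ndT^{-\alpha}$ is bounded away from zero. If $\mathcal A_n=\mathcal A$, then $\hat\theta$ minimizes $M_n(\cdot,0)$. The proof of Theorem 3.1(a), restricted to $\gamma=0$, needs no condition on $\epsilon$. It shows that w.h.p. all such minimizers are within $r/2$ of $\theta_0$. Optimality in $\gamma_j$ and (A.7) then give
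$$\max_j\Big|\sum_if'(v_i^T\hat\theta)\check z_{ij}\Big|\le2n(\ell+\Delta)\le CT.$$
For each fixed $M$, with probability bounded away from zero, some row has $\|v_i\|_2\le1$ and $\|z_i\|_\infty>MT$. Its largest entry is the only spike in its column. This violates the last display when $M\min_{|t|\le2r}f'(t)>C$. ∎

**Proof of Theorem 4.2.** Part (b) is Lemma A.3, and the upper bound in (c) is in (A.13). Put $s_i=\check z_i^T\hat\gamma$ and $s_i^*=s^*(t_{0i},\tau_i)$, with $s_i^*=0$ and $f_{\tau_i}=f$ when $\tau_i=\infty$. Suppose first that $n\epsilon\to\infty$.

*Step 1: the fitted shifts are nearly optimal.* If $s_i^*\ne0$, then $\tau_i\le\|f'\|_\infty$, so $z_{ij(i)}$ is the only spike in its column. For these rows put $\gamma^*_{j(i)}=s_i^*/z_{ij(i)}$, and set all other coordinates to zero. Then $\check z_i^T\gamma^*=s_i^*$ for all $i$. By (A.2) and (A.6),
$$\ell\|\gamma^*\|_1=\mathbb P_n\tau_i|s_i^*|=O_P(\epsilon),\qquad\|\gamma^*\|_\infty\le C/(n\lambda).$$
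Thus (A.14) applies to both $\hat\gamma$ and $\gamma^*$. From $M_n(\hat\beta)\le M_n(\hat\theta,\gamma^*)$ we get
$$\mathbb P_nf(t_{0i}+s_i)+\ell\|\hat\gamma\|_1\le\mathbb P_nf_{\tau_i}(t_{0i})+o_P(\epsilon).\tag{A.17}$$
For large $n$, $\bar\tau=1$ and the gaps
$$D_i=f(t_{0i}+s_i)+\min(\tau_i,\log n)|s_i|-f_{\tau_i}(t_{0i})$$
are non-negative. By (A.5), $\mathbb P_nD_i=o_P(\epsilon)$, and (A.17) holds with equality up to $o_P(\epsilon)$.

*Step 2: the fitted shifts are close to the optimal ones.* For fixed $t$, $P(\tau_i\le t)\sim r^{\iota\alpha}\epsilon\,t^\alpha$. Fix $M>\|f'\|_\infty$. Restrict the law of $(v_i,\tau_i)$ to $\{\tau\le M(1+\|v\|_2)\}$ and divide it by $r^{\iota\alpha}\epsilon$. By (A.6) and dominated convergence, this measure converges weakly to the same restriction of $P_v(dv)\,\alpha\tau^{\alpha-1}d\tau$, where $P_v$ is the law of $v$.

Let $\Omega_{\eta,\eta'}$ be the set of $(t,\tau)$ for which two shifts at distance at least $\eta$ both come within $\eta'$ of the minimum in (2.2). This set is closed in $\mathbb R\times(0,\infty)$. As $\eta'\downarrow0$, it decreases to a null set, by almost everywhere uniqueness of the minimizer.

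Consider a row with $\tau_i\le M\omega_i$ and $|s_i-s_i^*|\ge\eta$. For large $n$ it has $\tau_i\le\log n$. So either $D_i>\eta'$ or $(t_{0i},\tau_i)\in\Omega_{\eta,\eta'}$. By Step 1, the portmanteau theorem and Markov's inequality, the fraction of such rows is $o_P(\epsilon)$.

We also have $\mathbb P_n\omega_i^2\mathbf 1\{\tau_i\le M\omega_i\}=O_P(\epsilon)$. Apply the Cauchy–Schwarz inequality, let $\eta\to0$, and then let $M\to\infty$ using (A.16). This gives
$$\mathbb P_n\omega_i\min(|s_i-s_i^*|,1)=o_P(\epsilon).$$
We may therefore replace $s_i$ by $s_i^*$ in (A.15) and in the equality form of (A.17).

*Step 3: the limits.* The resulting averages have i.i.d. summands and variance $O(\epsilon/n)=o(\epsilon^2)$. The summands vanish for $\tau_i>\|f'\|_\infty$, are bounded by $C\omega_i$, and are almost everywhere continuous in $(v_i,\tau_i)$. Their means therefore follow from the weak convergence in Step 2.

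The formulas for the derivatives of $f_\tau$, and an integration by parts, give
$$\int_0^\infty\{f'(t+s^*)-f'(t)\}\,\alpha\tau^{\alpha-1}d\tau=-\Gamma'(t),\qquad\int_0^\infty\tau|s^*|\,\alpha\tau^{\alpha-1}d\tau=\alpha\Gamma(t).$$
The component of $v$ orthogonal to $\theta_0$ is centred and independent of $t_0$. Hence
$$\begin{aligned}\nabla_\theta L_n(\hat\beta)-\nabla_\theta L_n(\hat\theta,0)&=-r^{\iota\alpha}\epsilon\,E\{t_0\Gamma'(t_0)\}\,\theta_0/r^2+o_P(\epsilon),\\ \ell\|\hat\gamma\|_1&=r^{\iota\alpha}\epsilon\,\alpha\,E\Gamma(t_0)+o_P(\epsilon).\end{aligned}\tag{A.18}$$

By (A.13), w.h.p. $\lambda\|\gamma^\circ\|_1\ge c\epsilon$. The binomial variable $|\mathcal J|$ is at most $Cn\epsilon$ w.h.p. The lower bounds in (c) follow from
$$\|\gamma^\circ\|_2^2\ge\|\gamma^\circ\|_1^2/|\mathcal J|,\qquad\#\{j:\gamma^\circ_j\ne0\}\ge\eta n\lambda\|\gamma^\circ\|_1,$$
with $\eta$ as in Lemma A.4.

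If instead $n\epsilon$ is bounded, (A.6), (A.13), (A.15) and (A.16) show that both left sides of (A.18) are $O_P(\epsilon)=o_P(n^{-1/2})$. By a subsequence argument, (A.18) always holds with remainder $o_P(\epsilon+n^{-1/2})$.

*Step 4: the estimating equation.* The functions $f'(v^T\theta)v$ are Lipschitz in $\theta$, with a square integrable Lipschitz constant. Their empirical process is therefore stochastically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). By Lemma A.2(c),
$$\nabla_\theta L_n(\hat\theta,0)=-S_n/\sqrt n+A(\hat\theta-\theta_0)+o_P(n^{-1/2}+\|\hat\theta-\theta_0\|_2).$$
Direct differentiation, together with (A.13), gives
$$\nabla_\theta I(\hat\beta)=\lambda q-\iota\,\ell\|\hat\gamma\|_1\,\theta_0/r^2+o_P(\epsilon+\|\hat\theta-\theta_0\|_2).$$
W.h.p. no coordinate of $\hat\theta$ is zero, so $\nabla_\theta M_n(\hat\beta)=0$. Substituting (A.18) and inverting the positive definite matrix $A$ proves (4.1). ∎

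**Proof of Corollary 4.3.** Suppose that one of the three conditions holds. Let $\lambda\ge n^{-1/4}$ tend to zero so slowly that, respectively, $n\epsilon$, $\sqrt n\,\epsilon$ or $\epsilon$ tends to zero. Then Theorem 4.1, 4.2 or 3.1(a) gives the property.

Suppose that the condition fails. Pass to a subsequence along which $p$ is at least a constant multiple of the threshold. There P2 holds, and $\lambda\to0$ forces the corresponding quantity to diverge. Theorems 4.1 and 3.1(b) settle the first and third cases. In the second case, use Theorem 3.1(b) if $\epsilon\not\to0$, and Theorem 4.2(a) and (b) otherwise. ∎

**Proof of Corollary 4.4.** The choice $\lambda=\zeta_n$ satisfies P1 and P2. It gives $\epsilon=O(\zeta_n)$ and $\epsilon/(n\lambda^2)=O(\zeta_n^2)$, so Theorem 4.2 yields the upper bound.

For the converse, Theorem 3.1(b) lets us assume that $\epsilon\to0$. For almost every $\theta_0$, $b(r)\ne0$ and the $|\theta_{0j}|$ are not all equal. The vectors $q$ and $\theta_0$ are then linearly independent.

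Suppose that the error is $o_P(\zeta_n)$. Since $n^{-1/2}=o(\zeta_n)$, (4.1) gives $\lambda+\epsilon=o(\zeta_n)$. Hence $p/n^\alpha\asymp\epsilon\lambda^\alpha=o(\zeta_n^{\alpha+1})$, and eventually $\zeta_n^{\alpha+4}=p/n^{\alpha+1}$. It follows that
$$\epsilon\asymp n\zeta_n^4(\zeta_n/\lambda)^\alpha\gg n\zeta_n^4.$$
Thus $n\epsilon\to\infty$ and $\epsilon/(n\lambda^2)\gg\zeta_n^2$, which contradicts Theorem 4.2(c). ∎

### A.5 Proof of Theorem 5.1

(a) W.h.p. $w_i=\mathbf 1\{\|\check z_i\|_\infty\le c_n\}$ for all $i$, so we may use these weights. They are functions of $\check Z$, and $\mathbb P_nw_i\to1$ in probability. Since the loss is bounded, (A.8) and the proof of Theorem 3.1(a) remain valid.

Lemma A.1 applies with $m_i=w_i$, which multiplies its centring term by $\mathbb P_nw_i$. All entries of the retained rows are at most $c_n=o(n\lambda)$ in absolute value. The proof of (A.12) therefore applies to the weighted loss with $\mathcal J=\varnothing$, and gives $\lambda\|\hat\gamma\|_1\le Cn^{-3\alpha}$. The derivative bound in the first half of the proof of Theorem 4.1, restricted to the retained rows, now gives $\hat\gamma=0$ w.h.p.

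The penalty is eventually constant in $\theta$ near $\theta_0$. So $\hat\theta$ is w.h.p. a stationary point of $\mathbb P_nw_if(v_i^T\theta)$, and it is consistent. The weights are independent of the $v_i$. The first expansion in Step 4 above, applied to the $n\{1+o_P(1)\}$ retained observations, gives the normal limit.

(b) Work along the subsequence, and put $T=d^{1/\alpha}\ge cn$. Properties 1–3 of Section A.1 hold w.h.p. with this $T$. W.h.p. every row has $\|z_i\|_\infty>T/\log n$. Thus the columns $j(i)$ are distinct, and each has a single spike.

Suppose that $\hat\gamma=0$ and $\|\hat\theta-\theta_0\|_2\le r/2$. Put $a_i=w_if'(v_i^T\hat\theta)\in[0,C]$. Optimality in $\gamma_{j(i)}$ gives
$$a_i\|z_i\|_\infty\le Cn\lambda+\Big|\sum_{i'}a_{i'}\bar z_{i'j(i)}\Big|.$$
Average over $i$ and apply Lemma A.1(b), which is uniform in $a$. We obtain
$$\mathbb P_na_i\|z_i\|_\infty\le Cn\lambda+O_P(\sqrt n)=o_P(T).$$
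For a large fixed $M$, w.h.p. all but a fraction $w_0/2$ of the rows satisfy $\|v_i\|_2\le M$ and $\|z_i\|_\infty\ge T/M$. The left side is then at least
$$\frac{w_0T}{2M}\min_{|t|\le2rM}f'(t).$$
The two bounds are incompatible w.h.p., so the supposed event has probability tending to zero. ∎
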